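# The Exact Station Keeping Radius of a Planar Hybrid System under Bounded Currents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how close a Dubins vehicle stays to its station under Jaulin's switching law when an unknown, time-varying current acts on it. The vehicle has unit speed and unit turning radius, the current has speed at most $\nu$, and sliding motions are allowed. The worst ultimate distance to the station is finite if and only if $\nu<1/\sqrt2$. It is then determined by the largest fixed point of a monotone scalar map. For $\nu\le0.03$ it equals
$$\tfrac1{\sqrt2}+\sqrt{1-\nu^2}+\nu\left(\tfrac{5\pi}4+\arcsin\nu\right),$$
and every trajectory enters a minimal invariant region in finite time. The previously verified bound was $2$, for generic initial states and without current. We also obtain the exact radius for a two-parameter family of laws containing Jaulin's.

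## 1 Introduction

A vehicle that cannot stop, such as a fixed-wing drone, must wait at a station by circling near it. Jaulin [7] proposed a switching law for this task that measures only the bearing of the station. Martin, Ghorbal, Goubault and Putot [10] verified it for an undisturbed Dubins vehicle. They proved that a region $V\le0$, where the distance to the station is at most $2$, is invariant. They also proved that it is reachable from generic states, assuming that solutions exist for all time. In a remark, they stated without proof that the smaller region $V\le-\frac12$ is an attractor.

We replace their bound by an exact value that covers every initial state, every sliding motion and every measurable current of speed at most $\nu$. For Jaulin's law, the results are as follows.

- The worst ultimate distance is finite exactly when $\nu<1/\sqrt2$. A scalar return map gives its value throughout this range (Theorem 2).
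- For $\nu\le0.03$, the value has a closed form, and we identify the smallest region that captures all trajectories. For $\nu=0$, this region is $V\le-\frac12$ (Theorem 3).
- For $\nu\le0.03$ and initial states off one switching ray, the worst-case capture time is optimal up to an additive constant (Theorem 4).

The method is to construct an invariant for each mode whose boundary is itself a trajectory. Joining two such trajectories gives a periodic motion that attains the upper bound.

## 2 The Station Keeping Maneuver in a Current

Place the station at the origin of $\mathbb C$. The position $z$ and heading $\theta$ of the vehicle satisfy
$$\dot z=e^{i\theta}+v(t),\qquad \dot\theta=u,\qquad |v(t)|\le\nu .$$
Seen from the vehicle, the station is at $p=-ze^{-i\theta}=de^{ib}$, with distance $d$ and bearing $b$. The angle $\varphi$ of [10] is $-b$. Setting $w=-ve^{-i\theta}$ gives
$$\dot p=-1-iup+w,\qquad |w|\le\nu. \tag{1}$$
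This equation has no singularity at the station. For $d>0$, write $w=(w_r+iw_\perp)e^{ib}$. Then
$$\dot d=-\cos b+w_r,\qquad \dot b=\frac{\sin b+w_\perp}{d}-u. \tag{2}$$

We study the control laws
$$u=\begin{cases}k\sin b&\text{if }\cos b>\cos\beta,\\ 1&\text{otherwise,}\end{cases}\qquad \frac\pi4\le\beta<\frac\pi2,\quad 0\le k\le1. \tag{3}$$
*Jaulin's law* is the case $\beta=\pi/4$, $k=1$.

Let $S$ be the closed sector $|b|\le\beta$, including $0$, and let $E$ be the closure of its complement. We call the rays $b=\beta$ and $b=-\beta$ the *left edge* and the *right edge*.

**Definition 1 (Runs and Radius).** A *run* is a locally absolutely continuous solution of (1), with measurable $u$ and $w$, such that $u$ obeys (3) off $\partial S$ and $u\in[k\sin b,1]$ on the edges. At $p=0$, any $|u|\le1$ is allowed. The *station keeping radius* is
$$R=\sup_{\text{runs}}\ \limsup_{t\to\infty}d(t).$$

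Runs solve an upper semicontinuous differential inclusion with nonempty compact convex values and linear growth. For such inclusions, solutions through any point exist for all positive and negative times, and uniform limits of solutions are solutions [5, §7]. A set is *positive invariant* if no run leaves it. An *excursion* is a maximal time interval on which $p\notin S$.

The function used in [10] is $V=d^2+2d\sin\varphi=|p-i|^2-1$. By (1),
$$\dot V=-2(1-u)\operatorname{Re}p+2\langle p-i,w\rangle , \tag{4}$$
where $\langle\cdot,\cdot\rangle$ is the Euclidean inner product. The first term is never positive. Hence $|p-i|$ grows at rate at most $\nu$. For $\nu=0$, this recovers the invariance of $V\le0$.

## 3 Generating Invariants for the Two Modes

Unless stated otherwise, we assume $0\le\nu<\cos\beta$. Put
$$s=\sin\beta,\qquad c=\cos\beta,\qquad m=s-\nu>0,\qquad a=\arccos\nu>\beta .$$
Parametrize $\partial S$ by $q(\sigma)=\sigma e^{i\beta}$ for $\sigma\ge0$ and $q(\sigma)=|\sigma|e^{-i\beta}$ for $\sigma<0$. For every $\sigma$,
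$$|q(\sigma)-i|^2=(\sigma-s)^2+c^2. \tag{5}$$
Let $g_\pm=\pm c\operatorname{Im}p-s\operatorname{Re}p$ and $g=\max(g_+,g_-)$. Then $S=\{g\le0\}$ and $\partial S=\{g=0\}$. We first locate the possible switches.

**Lemma 1.**

1. While a run is in $S$, $\dot d\le-(c-\nu)$.
2. While $d<m$, the function $g$ strictly increases.
3. An excursion can end at $q(\sigma)$ only if $\sigma\ge m$. It can begin at $q(\sigma)$ only if $\sigma\le s+\nu$.

*Proof.* Item 1 follows from (2). By (1),
$$\dot g_\pm=s\mp ud\cos(b\mp\beta)+\epsilon_\pm,\qquad |\epsilon_\pm|\le\nu .$$
Thus $\dot g_\pm\ge m-d$, which proves item 2 and shows that no excursion ends at a point with $d<m$.

During an excursion, $u=1$ and $g>0$. Near a nonzero point of the right edge, $g=g_-$ then increases, so the excursion cannot end there. Near $q(\sigma)$ with $\sigma>s+\nu$, $g=g_+$ decreases, so the excursion cannot begin there. ∎

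### The constant mode

With a current, $V$ is no longer conserved when $u=1$. We replace its level circles by involutes, a construction borrowed from pursuit games [6].

Let $\gamma_1=\beta+3\pi/2$. Each point with $|p-i|>\nu$ has a unique representation
$$p=i+(\ell-i\nu)e^{i\gamma},\qquad \ell=\sqrt{|p-i|^2-\nu^2},\qquad \gamma_1-2\pi<\gamma\le\gamma_1 .$$
Define
$$R_0=\cos\beta+\sqrt{1-\nu^2}+\nu(\pi+\beta+\arcsin\nu), \tag{6}$$
$$\Phi=\ell+\nu(\gamma-a)+\sin a=R_0+(\ell-c)-\nu(\gamma_1-\gamma). \tag{7}$$
Set $\Lambda=\max(R_0,\Phi)$, and extend it by $\Lambda=R_0$ on $|p-i|\le\nu$. Note that $R_0\ge1+\nu$.

The coordinates are smooth away from the *cut* $\gamma=\gamma_1$, which consists of the points
$$p=e^{i\beta}\bigl(m+i(c-\ell)\bigr). \tag{8}$$
The cut meets $\partial S$ only at $q(m)$, where $\ell=c$. Since $\beta\ge\pi/4$, its part with $\ell>c$ lies in the interior of $S$.

Differentiating the representation gives $\dot p=e^{i\gamma}(\dot\Phi+i\ell\dot\gamma)$. Therefore $\nabla\Phi=e^{i\gamma}$, and for $u=1$,
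$$\dot\Phi+i\ell\dot\gamma=-\nu-i\ell+we^{-i\gamma}. \tag{9}$$
For $L\ge R_0$, let $C_L$ be the level curve $\Phi=L$ together with its endpoints:
$$\ell=c+L-R_0+\nu(\gamma_1-\gamma),\qquad \gamma_1-2\pi\le\gamma\le\gamma_1 .$$

**Lemma 2.**

1. The function $\Lambda$ is continuous on $E$ and does not increase during an excursion.
2. Within time $2\pi c/(c-\nu)$, an excursion either ends or reaches $\Lambda=R_0$.
3. We have $d\le\Lambda$ everywhere. The curve $C_L$ passes through $Le^{ia}$ at $\gamma=a$.

*Proof.* By (7), $R_0\le\Lambda\le R_0+\max(\ell-c,0)$. This gives continuity except possibly where $\ell>c$. Points of $E$ with $\ell>c$ are off the cut, so $\Phi$ and $\gamma$ are smooth near them. There, (9) gives $\dot\Phi\le0$ and $\dot\gamma\le-1+\nu/c$. Items 1 and 2 follow, since $\Lambda>R_0$ implies $\ell>c$.

On $C_L$,
$$p=e^{i\gamma}\bigl(\ell+\sin\gamma+i(\cos\gamma-\nu)\bigr),\qquad \frac{\partial (d^2)}{\partial\gamma}=2\ell(\cos\gamma-\nu).$$
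Since $-a<\gamma_1-2\pi<0$, the maximum of $d$ occurs at $\gamma=a$ or $\gamma=\gamma_1$. At the first point, $p=Le^{ia}$. At the second, (8) gives $d\le m+L-R_0\le L$. This proves item 3 where $\Phi\ge R_0$.

On the disc $|p-i|\le\nu$, we have $d\le1+\nu\le R_0$. Every remaining point lies on a segment of constant $\gamma$ joining this disc to $C_{R_0}$. Convexity of the norm gives $d\le R_0$ there too. ∎

Write $\lambda(\sigma)=\Phi(q(\sigma))$. For $x\le m$, let $\mu(x)$ be the largest $\sigma$ such that $\lambda(\sigma)=\lambda(x)$.

**Lemma 3.** On $(-\infty,m]$, the functions $\lambda$ and $\mu$ are continuous and strictly decreasing, and $\lambda(m)=R_0$. For $x\le m$,
$$\{\sigma:\Lambda(q(\sigma))\le\lambda(x)\}=[x,\mu(x)]\supseteq[m,s+\nu]. \tag{10}$$
There is a run in $E$ from $q(x)$ to $q(\mu(x))$ that lasts at most $2\pi$ and attains $d=\lambda(x)$. It follows $C_{\lambda(x)}$ and covers the whole part of that curve outside $S$.

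*Proof.* For $\sigma\ne0,m$, the identity $\nabla\Phi=(p-i)/(\ell-i\nu)$ gives
$$\lambda'(\sigma)=\frac{(\sigma-s)\ell+c\nu\operatorname{sgn}\sigma}{(\sigma-s)^2+c^2},\qquad \ell^2=(\sigma-s)^2+c^2-\nu^2 .$$
The product $(\sigma-s)\ell$ is strictly increasing and equals $-c\nu$ at $\sigma=m$. Hence $\lambda'$ has the sign of $\sigma-m$.

At $q(m)$, the edge crosses the cut with $\partial\gamma/\partial\sigma=1/c>0$. Consequently, $\lambda$ decreases from $\infty$ to $R_0$ on $(-\infty,m]$ and increases from $R_0-2\pi\nu$ to $\infty$ on $(m,\infty)$. Moreover, $\ell\le c$ for $\sigma\in[m,s+\nu]$. This proves the first assertions and (10).

Now let $x<m$ and $L=\lambda(x)$. Both ends of $C_L$ are interior to $S$, whereas $Le^{ia}\notin S$. The curve meets $\partial S$ exactly at $q(x)$ and $q(\mu(x))$, so its part outside $S$ is the arc between them. By (9), the inputs $u=1$ and $w=\nu e^{i\gamma}$ traverse this arc with $\dot\gamma=-1$. By Lemma 1, the terminal point is $q(\mu(x))$. The case $x=m$ follows by letting $x\uparrow m$. ∎

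We call this run the *extremal turn* from $q(x)$.

### The proportional mode

In $S$, Lemma 1 lets us use $d$ as the independent variable. For functions along a run, a prime denotes the derivative with respect to $d$. Put $A=(kd-1)\sin b$ and $B=\cos b>\nu$. In the interior of $S$, (2) gives
$$b'=\frac1d\,\frac{A-w_\perp}{B-w_r}.$$
The maximum $\tau=\tau(d,b)$ of the second fraction over $|w|\le\nu$ is the unique solution of
$$B\tau-A=\nu\sqrt{1+\tau^2},\qquad\text{namely}\qquad \tau=\frac{AB+\nu\sqrt{A^2+B^2-\nu^2}}{B^2-\nu^2}. \tag{11}$$
It has the sign of $A+\nu$, which equals $ksd-m$ on the left edge.

**Definition 2 (Extremal Descent).** For $r\ge m$, the *extremal descent* from $q(r)$ is the following run.

1. If $ksr>m$, follow $b'=\tau(d,b)/d$ from $b(r)=\beta$, with $d$ decreasing, until the solution next meets $\partial S$, at $q(\sigma)$. If it remains interior for all $0<d<r$, then $\sigma=0$. If $ksr\le m$, skip this step and put $\sigma=r$.
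2. If $\sigma>m$, slide along the left edge to $q(m)$, using $w_r=0$, $w_\perp=-\nu$ and $u=m/d$.

The endpoint is $q(\xi(r))$, where $\xi(r)=\min(\sigma,m)$.

The second step is admissible. A return to the left edge requires $\tau\le0$, so in either case $ks\sigma\le m$. Thus $m/d\in[ks,1]$ and $\tau\le0$ during the slide.

The descent is therefore a graph $b=b_r(d)$ with $b_r'\ge\tau(d,b_r)/d$ almost everywhere. If $\xi(r)<0$, extend it by $b_r=-\beta$ on $(0,|\xi(r)|]$. Let $T_r$ be the closure of
$$\{de^{ib}: d>0,\ \ \xi(r)\le d\le r,\ \ b_r(d)\le b\le\beta\}.$$
By construction, $T_r\cap\partial S=q([\xi(r),r])$.

**Lemma 4.**

1. A run starting in $T_r$ remains in $T_r$ as long as it remains in $S$.
2. The function $\xi$ is non-increasing and right-continuous.
3. If $k=0$, then $\xi\equiv m$. If $k>0$, then $\xi\ge-\nu/(ksc)$.

*Proof.* Suppose that $\delta=b_r-b$ vanishes at some $d_1$ and is positive just below $d_1$. Then $b_r(d_1)>-\beta$, so the run is interior to $S$ just below $d_1$. There,
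$$\delta'\ge\frac{\tau(d,b_r)-\tau(d,b)}d\ge-K\delta$$
for a local Lipschitz constant $K$. Thus $\delta e^{Kd}$ is non-decreasing, which contradicts $\delta(d_1)=0$. Hence $b\ge b_r(d)$ persists.

If $\xi(r)>0$ and the run reaches $d=\xi(r)\le m$, it is on the left edge. Staying longer in $S$ would give $d<m$, and then $g>0$ by Lemma 1, which is absurd. This proves item 1.

For $m\le\tilde r\le r$, apply item 1 to the descent from $q(\tilde r)$. It gives $\xi(\tilde r)\ge\xi(r)$. As $\tilde r\downarrow r$, the descents have bounded durations and speeds. A subsequence converges to a run in $S$ from $q(r)$ to $q(\xi(r^+))$. Item 1 gives $\xi(r^+)\ge\xi(r)$, which completes item 2.

Item 3 is immediate for $k=0$. For $k>0$, the coordinate $Y=\operatorname{Im}p$ satisfies $\dot Y\ge-kY\cos b-\nu$ in the interior of $S$. Starting from $Y>0$, it cannot fall below $-\nu/(kc)$. At the endpoint, $Y=s\,\xi(r)$. ∎

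## 4 Safety Analysis

An extremal descent followed by an extremal turn returns to the left edge.

**Definition 3 (Return Map and Regions).** For $r\ge m$, set
$$\Pi(r)=\mu(\xi(r)),\qquad \Omega_r=T_r\cup\{p\in E:\Lambda(p)\le\lambda(\xi(r))\}.$$

By Lemmas 3 and 4, $\Pi$ is non-decreasing, right-continuous and bounded, with $\Pi\ge\mu(m)\ge s+\nu$. Define
$$r_1=\sup\Pi,\qquad r_{n+1}=\Pi(r_n). \tag{12}$$
This sequence is non-increasing, and its limit $r_*$ is a fixed point by right-continuity. Every fixed point lies below every $r_n$, so $r_*$ is the largest one.

**Theorem 1 (Invariance of $\Omega_r$).** Let $\nu<\cos\beta$ and $\Pi(r)\le r$. Then $\Omega_r$ is compact and positive invariant, and $d\le\max\{r,\lambda(\xi(r))\}$ on it.

*Proof.* Compactness and the bound follow from Lemma 2. Write $\xi=\xi(r)$. By (10) and $\mu(\xi)\le r$,
$$\Omega_r\cap S=T_r,\qquad \Omega_r\cap\partial S=q([\xi,r]).$$
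If invariance fails, some run is in $\Omega_r$ at a time $t_0$ and outside it throughout an interval $(t_0,t_1]$. There are three cases.

If the run stays in $S$ for a while after $t_0$, this contradicts Lemma 4.

Suppose it stays outside $S$ for a while. Either $p(t_0)\notin S$, or Lemma 1 gives $p(t_0)=q(\sigma)$ with $\xi\le\sigma\le s+\nu$. In both situations $\Lambda(p(t_0))\le\lambda(\xi)$. Lemma 2 preserves this inequality, a contradiction.

Otherwise, there are complete excursions in $(t_0,t_1]$ that shrink to $t_0$. Their endpoints avoid $q([\xi,r])$. By Lemma 1, each begins at a parameter $\sigma<\xi\le m$ and ends at a parameter $\sigma>r\ge m$. Continuity forces $p(t_0)=q(m)$, so $d$ has a net increase on these short excursions. But (2) gives $\dot d<0$ near $q(m)$. ∎

## 5 Reachability Analysis

We first determine $R$ for every law (3). We then evaluate it in three cases and estimate the capture time for Jaulin's law.

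### 5.1 The General Case

The regions $\Omega_{r_n}$ play the role of the staging sets of [12] used in [10].

**Lemma 5.**

1. Within time $(d(0)+2\pi c)/(c-\nu)$, every run reaches a point $p$ that belongs to $\Omega_r$ for all $r\ge\max(m,|p|)$.
2. If $\Pi(r)\le r$ and $\tilde r\ge\Pi(r)$, every run starting in $\Omega_r$ reaches $\Omega_{\tilde r}$ within time $(r+2\pi c)/(c-\nu)$.

*Proof.* By Lemma 1, an excursion is initially under way or begins by time $d(0)/(c-\nu)$. By Lemma 2, within a further time $2\pi c/(c-\nu)$ it reaches $\Lambda=R_0$ or ends at some $q(\sigma)$ with $\sigma\ge m$. In the first case the point belongs to every $\Omega_r$. In the second it belongs to $T_r$ for all $r\ge\sigma$. This proves item 1.

For item 2, an initial point in $S$ has $d(0)\le r$. By Theorem 1, the excursion satisfies $\Lambda\le\lambda(\xi(r))$. Hence (10) gives $\sigma\le\Pi(r)\le\tilde r$. ∎

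**Theorem 2 (Exact Radius).** Consider any law (3). If $\nu<\cos\beta$, every run enters each $\Omega_{r_n}$ in finite time and stays there, and
$$R=\lambda(\xi(r_*)).$$
A periodic run attains this value. Moreover $R\ge R_0$, with equality if and only if $\xi(r_*)=m$. If $\nu\ge\cos\beta$, then $R=\infty$.

*Proof.* Let $\nu<c$. By Lemma 5, a run reaches $\Omega_r$ for some $r\ge r_1$, and then reaches $\Omega_{r_1},\Omega_{r_2},\dots$ in turn. All these regions are invariant.

Put $L=\lambda(\xi(r_*))$. Theorem 1 and right-continuity give $\limsup d\le\max(r_*,L)$. Since $r_*=\mu(\xi(r_*))$, Lemma 2 gives $r_*\le\Lambda(q(r_*))=L$. Thus $R\le L$.

Conversely, the extremal descent from $q(r_*)$, followed by the extremal turn, returns to $q(r_*)$ and attains $d=L$. Repeating it gives $R\ge L$. The comparison with $R_0$ follows from Lemma 3.

Now let $\nu\ge c$. On an edge, the inputs $w_r=c$, $w_\perp=0$ and $u=(\sin b)/d$ hold the state fixed. For all large $d$, they are admissible on the right edge if $k>0$, and on the left edge if $k=0$. Hence $R=\infty$. ∎

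**Remark 1.** For Jaulin's law, Lemma 4 gives $\xi\ge-2\nu$. At the origin, $\ell=\sin a$ and $\gamma=2\pi-a$. Since $|\lambda'|\le1$, every $\nu<1/\sqrt2$ satisfies
$$R_0\le R\le\lambda(0)+2\nu=2\sqrt{1-\nu^2}+2\nu(1+\pi-\arccos\nu).$$

### 5.2 The Closed-Form Cases

If $\xi(r_n)=m$ for some $n$, the iteration (12) stops at $r_{n+1}=r_*=\mu(m)$. For $k=0$, this is immediate from Lemma 4. We establish it in two further cases.

**Proposition 1.** If $\nu=0$, then $\xi(r_n)=m$ for some $n$.

*Proof.* Here $m=s$ and $\Phi=1+|p-i|$, so (5) gives $\mu(x)=2s-x$. For $r>s$, (4) shows that $V$ strictly decreases along the extremal descent. By (5), $s-\xi(r)<r-s$, that is, $\Pi(r)<r$. Hence $r_n\to s<1$. Eventually $ksr_n\le m$, and then $\xi(r_n)=m$. ∎

For Jaulin's law with a current, we estimate the descent using the concave function $h(t)=\ln t-t$, whose maximum is at $t=1$.

**Lemma 6.** Consider Jaulin's law with $\nu<1/\sqrt2$, and let $r>1$.

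1. Suppose $\nu\le0.03$, $r\le1.72$, $0.28\le x\le m$ and $\eta\ge11\nu/6$. If $h(x+\eta)<h(r+\eta)$, then $\xi(r)\ge x$.
2. If $h(m+\sqrt2\nu)>h(r+\sqrt2\nu)$, then $\xi(r)<m$.

*Proof.* Put $y=\sqrt2\,d\sin b$. In $S$ we have $y\le d$, with equality on the left edge. During the first step of the descent, (11) gives
$$y'=y+\sqrt2\,\nu N,\qquad N=\sqrt{1+\tau^2}\ge1. \tag{13}$$

For item 1, consider $d\in[x,r]$. Then $|A/B|\le0.72$ and $\tau=A/B+\nu N/B$, so
$$N\le\sqrt{1+0.72^2}+\sqrt2\,\nu N .$$
This yields $\sqrt2N<11/6$. By (13), $(y+\eta)e^{-d}$ is non-increasing in $d$. Therefore
$$y+\eta\ge(r+\eta)e^{d-r}\ge(r+\eta)e^{x-r}>x+\eta .$$
Since $y>x>0$, the arc can reach neither the right edge nor $d=x$. It returns to the left edge at some $\sigma>x$, so $\xi(r)\ge x$.

For item 2, suppose the arc returns to the left edge at $\sigma\in[m,r)$. By (13), $(y+\sqrt2\nu)e^{-d}$ is non-decreasing. Hence $h(\sigma+\sqrt2\nu)\le h(r+\sqrt2\nu)$. The hypothesis and the concavity of $h$ give the opposite strict inequality. ∎

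**Proposition 2.** For Jaulin's law, $\xi(r_3)=m$ if $\nu\le0.03$, and $\xi(r_*)<m$ if $0.05\le\nu<1/\sqrt2$.

*Proof.* Let $\nu\le0.03$. By (4) and Lemma 3, an extremal turn increases $|p-i|$ by at most $2\pi\nu<0.1885$. With (5), this gives
$$\mu(x)\le M(x):=s+\sqrt{\Bigl(\sqrt{(s-x)^2+\tfrac12}+0.1885\Bigr)^2-\tfrac12}.$$
Start from $\xi\ge-2\nu\ge-0.06$. Alternating this bound with item 1 of Lemma 6, and using the monotonicity of $\xi$ and $\mu$, gives the following table.

| Bound on $r_n$ | $\eta$ | Inequality for Lemma 6 | Conclusion |
|---|---|---|---|
| $r_1\le M(-0.06)<1.72$ | $0.055$ | $h(0.485)<-1.205<h(1.775)$ | $\xi(r_1)\ge0.43$ |
| $r_2\le M(0.43)<1.34$ | $0.055$ | $h(0.675)<-1.065<h(1.395)$ | $\xi(r_2)\ge0.62$ |
| $r_3\le M(0.62)<1.266$ | $11\nu/6$ | $h(0.7322)<-1.043<h(1.321)$ | $\xi(r_3)=m$ |

The last row takes $x=m$. It uses $m+\eta=s+5\nu/6<0.7322$ and $1<1.266+\eta\le1.321$.

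Now let $0.05\le\nu<1/\sqrt2$ and $r=\mu(m)$. The extremal turn from $q(m)$ ends with $\gamma\le a$, so $\ell\ge c+5\pi\nu/4$ there. Since $r\ge s$ and $(r-s)^2=\ell^2+\nu^2-\frac12$, we obtain $r>1.27$. Thus
$$r+\sqrt2\nu>1.34,\qquad 0.7278<m+\sqrt2\nu<1 .$$
As $h(0.7278)>-1.046>h(1.34)$, item 2 of Lemma 6 gives $\xi(r_*)\le\xi(r)<m$. ∎

**Theorem 3 (Finite-Time Capture by a Minimal Region).** Assume one of the following:

- (a) any law (3), with $\nu=0$;
- (b) Jaulin's law, with $\nu\le0.03$;
- (c) a law (3) with $k=0$, with $\nu<\cos\beta$.

Then
$$R=\cos\beta+\sqrt{1-\nu^2}+\nu(\pi+\beta+\arcsin\nu).$$
Every run enters $\Omega:=\Omega_{\mu(m)}$ in finite time and remains there. No proper subset of $\Omega$ has this property. In case (a), $\Omega=\{V\le-\sin^2\beta\}$.

*Proof.* The formula and finite-time capture follow from Theorem 2, Lemma 4 and Propositions 1 and 2. For minimality, it suffices to show that each point of $\Omega$ lies on a periodic run.

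The disc $D=\{|p-i|\le c\}=\{V\le-s^2\}$ lies in $E$, because $g_+\ge0$ on it. If $\nu=0$, then $\Omega=D$, and the control $u=1$ rotates $D$ about $i$.

Let $\nu>0$, and let $\Gamma$ be the periodic orbit from Theorem 2. We check that $\partial\Omega\subseteq\Gamma$. A point of $(\Omega\setminus\Gamma)\cap E$ either has $|p-i|^2<c^2+\nu^2$, or is off the cut with $\Phi<R_0$, by Lemma 3. In both cases $\Lambda=R_0$ nearby. A point of $(\Omega\setminus\Gamma)\cap S$ has $m<d<r_*$ and $b>b_{r_*}(d)$, so nearby points of $S$ belong to $T_{r_*}$. Hence all points of $\Omega\setminus\Gamma$ are interior.

Next, use the current $w=-\nu(p-i)/|p-i|$. By (4), it decreases $|p-i|$ at rate at least $\nu$. A corresponding run through any $p_0\in\Omega\setminus\{i\}$ reaches $i$ in finite forward time. In backward time it leaves the compact set $\Omega$, so it meets $\Gamma$. We thus have a run from $\Gamma$ through $p_0$ to $i$.

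To return from $i$ to $\Gamma$, keep $u=1$. Use the current to spiral out to $\partial D$, and then rotate to $q(s)$ with $w=0$. Finally, slide to $q(m)\in\Gamma$ with $w_r=0$ and $w_\perp=d-s$. Following $\Gamma$ closes the loop. ∎

**Remark 2.** For Jaulin's law, $R=1+1/\sqrt2\approx1.707$ at $\nu=0$, and $R\approx1.825$ at $\nu=0.03$. The range in case (b) cannot be extended much: Proposition 2 and Theorem 2 give $R>R_0$ for $0.05\le\nu<1/\sqrt2$.

**Remark 3.** Fix $\nu<1/\sqrt2$. The value $R_0$ decreases with $\beta$, and $R=\infty$ once $\beta\ge\arccos\nu$. Theorems 2 and 3(c) therefore give
$$\inf_{\text{laws (3)}}R=\sqrt{1-\nu^2}+\nu\left(1+\tfrac{3\pi}2\right).$$
The infimum is approached with $k=0$ and $\beta\uparrow\arccos\nu$. These laws need one bit of sensing: go straight if the station is in the sector, and turn left otherwise.

### 5.3 The Approach from Far Away

This subsection concerns Jaulin's law and allows any $\nu<1$. A run is *regular* if the set of times it spends on the right edge has measure zero. Regular runs may slide on the left edge.

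**Lemma 7.** Suppose that $d\ge3$ on $[t_0,t_1]$, and that the run is regular or is off the right edge at $t_0$. Then
$$d(t_1)\le d(t_0)+13-(1-\nu)(t_1-t_0).$$

*Proof.* Near the right edge, (2) gives $\dot b>0$ in the interior of $S$ and $\dot b<0$ outside $S$. The run therefore avoids this edge after $t_0$. On and near the left edge, $\dot b<0$ for all admissible inputs. So the motion consists of at most one excursion, followed by a stay in the interior of $S$.

During the excursion, $\dot b\le-(2-\sin b)/3$. Splitting $[\pi/4,7\pi/4]$ at $\pi$ bounds its duration $t_e$ by $(3+\frac32)\frac{3\pi}4<10.7$. By (4), $d$ increases by at most $2+\nu t_e$. Hence $d+(1-\nu)t$ increases by less than $12.7$.

In the interior of $S$, the function $Z=d+1-\cos b$ satisfies
$$\dot Z\le-\cos b-\tfrac23\sin^2b+\nu\sqrt{1+\tfrac19\sin^2b}\le\nu-\cos b-\tfrac{11}{18}\sin^2b\le\nu-1 .$$
The last step uses $\frac{11}{18}(1+\cos b)\ge1$. Since $0\le Z-d<0.3$, the claim follows. ∎

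**Theorem 4 (Approach Time).** Consider Jaulin's law.

1. If $\nu<1$, every regular run satisfies $d(t)\le13+\max\{3,\ d(0)-(1-\nu)t\}$.
2. If $\nu\le0.03$, every run starting off the right edge lies in $\Omega$ for all $t\ge d(0)/(1-\nu)+62$.

*Proof.* For item 1, if $d(t)>3$, apply Lemma 7 to the longest interval ending at $t$ on which $d\ge3$.

For item 2, Lemma 7 shows that the run reaches $d\le3$ by time $(d(0)+10)/(1-\nu)$. Item 1 of Lemma 5 then takes at most $11$ time units. At its end, (4) gives $d\le5+11\nu<5.4$, so the run is in $\Omega_{5.4}$.

Four applications of item 2 of Lemma 5 lead through $\Omega_{r_1}$, $\Omega_{r_2}$ and $\Omega_{r_3}$ to $\Omega$. The total time in excess of $d(0)/(1-\nu)$ is at most
$$\frac{10}{0.97}+\frac{3+5.4+1.72+1.34+1.266+10\pi c}{0.677}<62 .\qquad∎$$

**Remark 4.** A constant current of speed $\nu$ in the direction of $z(0)$ forces $d(t)\ge d(0)-(1-\nu)t$ under any steering. No controller can therefore improve the term $d(0)/(1-\nu)$, or guarantee a uniform ultimate bound when $\nu\ge1$. For Jaulin's law, the critical current speed is thus $1/\sqrt2$ over all runs and $1$ over regular runs.

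## 6 Related Work

Jaulin [7] enclosed the attractor of his law by interval computations. Martin et al. [10] sharpened the enclosure to $V\le0$, deriving $V$ from Darboux polynomials. Their Remark 2 identifies $V\le-\frac12$ and the sliding segment leading to it. That picture is theirs, and Theorem 3(a) proves finite-time capture by this region. Their model has no current. The table compares the proved guarantees for Jaulin's law.

| | Martin et al. [10] | This paper |
|---|---|---|
| Reachability | generic states, global existence assumed | every state and every run, for $\nu<1/\sqrt2$ |
| Radius without current | at most $2$ | exactly $1+1/\sqrt2$ |
| Radius with current | not treated | exact for every $\nu$, in closed form for $\nu\le0.03$ |
| Minimal region | not proved | proved for $\nu\le0.03$ |

Equation (1) is also the relative motion in Isaacs' homicidal chauffeur game [6] and in the surveillance–evasion game [2, 9]. Involute barriers, and expressions of the same form as (6), are classical there. The pursuer in those games sees the whole state and chooses its strategy freely. Here the feedback is prescribed and sees only the bearing, and the invariant region must attract every initial state.

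Bounding invariant sets by extremal trajectories is likewise an established idea for differential equations with bounded noise [1, 8]. We apply it to a discontinuous system, where the extremal orbit switches modes and may slide.

Sector sensors were used for Dubins rendezvous by Yu, LaValle and Liberzon [13], and for unicycle gathering by Dovrat and Bruckstein [3]. Dovrat, Tripathy and Bruckstein [4] study tracking and capture under proportional bearing feedback. Patra, Jha and Hota [11] prove finite-time capture of a slower evader using range and bearing, with the engagement ending at capture. These works concern other control laws.

## 7 Discussion and Conclusion

For every law (3) and every bound on the current, we have determined the station keeping radius. When it is finite, the worst motion is periodic. The current first pushes the station as far to the vehicle's right as possible during the approach, and then carries it along an involute during the turn. The same two arcs bound the invariant region, which is why the upper bound is exact.

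The proofs are conventional and, unlike the safety proof of [10], have not been checked in a theorem prover. Their numerical content is limited to the displayed evaluations of elementary functions. We have not located where the closed form for Jaulin's law stops holding between $\nu=0.03$ and $\nu=0.05$, nor decided whether $\Pi$ always has a unique fixed point. Remark 3 optimizes only within the family (3), and we leave open the best radius among all bearing-only controllers.
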